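# Successive Convexification with Global Feasibility and Near-Optimality Guarantees for Slew-Limited Thrust Vectoring in Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves global guarantees for sequential convex programming on a class of non-convex optimal control problems with bounded thrust, fixed final time, and a hard limit $\omega$ on the slew rate of the thrust direction. The translational dynamics are linear, the minimum thrust is positive, the attitude is kinematic and prescribed at one end, and the states are constrained through $m$ scalar checkpoint values. Suppose that the standard convex relaxation is feasible with a margin exceeding a threshold of order $1/\omega$. Then, on every sufficiently fine mesh, the constraint violation has no infeasible local minimizer, and every local solution is within $O(1/\omega)$ of the global optimum. A version of `SCvx*` with a curvature test has bounded multipliers and attains feasibility and this cost bound from every initial guess and every initial penalty weight. Under additional regularity conditions and for large $\omega$, its limit points are exact global minimizers. The constants are independent of the mesh but are not explicit. In the planar model the feasibility guarantee fails for arbitrarily large $\omega$.

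## I. Introduction

This paper studies when sequential convex programming (SCP), started anywhere, finds a feasible and nearly optimal trajectory for a vehicle that must turn in order to redirect its thrust. Landers, single-thruster spacecraft, and multirotors are of this kind. If the thrust direction could jump, lossless convexification would reduce many of these problems to convex programs [2]. A slew limit destroys the exactness of that relaxation, and SCP is used instead [3], [4].

The usual theory of SCP gives a stationary point of a penalized problem, which may be infeasible [5]–[7]. Oguri's `SCvx*` algorithm [1] adds an augmented Lagrangian (AL) iteration to obtain feasibility without tuning the penalty weight. Its analysis rests on a classical theorem [8] that assumes bounded multipliers. This assumption is substantial: Section V gives a feasible problem on which `SCvx*` stays at an infeasible strict local minimizer. Moreover, local theory says nothing about the quality of a feasible limit.

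The objective of this paper is to prove both the multiplier bound and a global cost bound for slew-limited thrust vectoring. At a stationary point, the thrust directions form a heavy chain at rest on the unit sphere, with the primer vector [9] playing the role of gravity. The main step is to show that such a chain cannot remain away from the lowest point without becoming unstable. The $m$ coupling constraints can suppress only $m$ unstable directions. The thrust must therefore follow the primer vector, up to a total error of order $1/\omega$.

Under Assumptions 1 and 2 of Section II, the contributions are as follows.

1. The constraint violation has no infeasible local minimizer, and all local solutions are within $O(1/\omega)$ of the global optimum (Theorem 1).
2. `SCvx*` with exact attitude propagation and a curvature test has bounded multipliers and achieves feasibility and this cost bound from any initialization (Theorem 2).
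3. If the primer vector is regular, the initial attitude makes an acute angle with it, the throttle is initially constant, and $\omega$ is large, then the algorithm reaches the exact global optimum, provided its tolerance shrinks faster than its weight grows (Theorem 3).

Global steering guarantees for local methods are known for certain driftless systems with unbounded controls [10], [11]. The contrast between the circle and higher spheres is familiar from synchronization [12], [13], where the couplings are elastic. The test variations used there stretch the chain and are unavailable under a hard slew limit. General landscape results for problems over unit vectors need a dimension of order $\sqrt N$ for $N$ constraints [14], which cannot be improved in the worst case [15]; here the dimension is three. The count of unstable directions is an index condition in the sense of Arutyunov [16], and its use parallels the Shapley–Folkman estimate of duality gaps [17]. Negative-curvature steps in AL methods appear in [18].

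## II. Preliminary

### A. Problem Statement

Let $h$ be the time step and $\delta=\omega h$. The thrust acceleration at step $s$ is $\sigma_sn_s$, with magnitude $\sigma_s$ and unit direction $n_s\in\mathbb R^3$. The initial direction $n_0$ is given.

**Problem 1 (Slew-limited thrust vectoring).**
$$
\begin{aligned}
\min_{y\in Y,\ n}\quad & f_0(y)\\
\text{s.t.}\quad & g:=A(y)+h\sum_{s=1}^N\sigma_sB_sn_s=0\in\mathbb R^m,\\
& |n_s|=1,\quad \angle(n_{s-1},n_s)\le\delta,\quad s=1,\dots,N.
\end{aligned}
$$

Here $A$ is affine, $B_s\in\mathbb R^{m\times3}$, and $y$ collects the throttle values $\sigma_s$ and any other variables. Linear time-varying dynamics take this form when the states at selected checkpoints are included in $y$ and the remaining states are eliminated. Then $g$ is the defect, or virtual control, at the checkpoints. A landing with prescribed final position and velocity has $m=6$. Reversing the index prescribes the final attitude instead of the initial one.

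Lemma 8 provides constants $C$ and $\delta_0\le1$ that depend only on the throttle ratio $\sigma_+/\sigma_-$ below.

**Assumption 1.** The set $Y$ is compact and convex, and $f_0$ is convex and $C^2$. On $Y$ we have $0<\sigma_-\le\sigma_s\le\sigma_+$. The mesh satisfies $\delta\le\delta_0$.

No regularity of the throttle in time is assumed.

### B. Convex Relaxation

The relaxation of [2], with a perturbation $e\in\mathbb R^m$, is the following.

**Problem 2 (Convex relaxation).**
$$
V(e)=\min\Big\{f_0(y):\ y\in Y,\ |u_s|\le\sigma_s,\ g_{\rm rel}(y,u):=A(y)+h\sum_sB_su_s=e\Big\}.
$$

The function $V$ is convex, and $V(0)$ is a lower bound for Problem 1. Define
$$
\kappa=\frac{C\sigma_+}{\omega}\Big((m+1)\max_s\|B_s\|+\sum_s\|B_{s+1}-B_s\|\Big).\tag{1}
$$
If the $B_s$ sample a fixed function of bounded variation, then $\kappa=O(1/\omega)$ uniformly in the mesh.

**Assumption 2.** For some $R>\kappa$, Problem 2 is feasible for all $|e|\le R$.

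### C. Second-Order Points

Choose a rotation $O_0$ with $O_0e_3=n_0$, and propagate the attitude by
$$
O_{s+1}=O_s\exp([(q_s,0)]_\times),\qquad n_s=O_se_3,\qquad q_s\in\mathbb R^2 .
$$
For $|q_s|<\pi$, the $q_s$ are smooth coordinates for $(n_1,\dots,n_N)$, and $\angle(n_s,n_{s+1})=|q_s|$. Problem 1 thus becomes the minimization of $f_0$ subject to $g(z)=0$ over the compact convex set
$$
Z=\{z=(y,q):\ y\in Y,\ |q_s|\le\delta\}.
$$

Let $0\le\epsilon\le\delta/2$, and call $s$ *nearly active* if $|q_s|\ge\delta-\epsilon$. Let $T_\epsilon(z)$ be the space of directions $d$ in the $q$ variables with $d_s\perp q_s$ for all nearly active $s$. For $d\in T_\epsilon(z)$, define a path $z_d(t)$ by fixing $y$ and replacing $q_s$ with $q_s+td_s$, rescaled to length $|q_s|$ when $s$ is nearly active. The second derivative of a smooth function along this path at $t=0$ is a quadratic form in $d$.

Put $\mathcal L=\alpha f_0+\lambda\cdot g$ with $\alpha\ge0$. We call $(z,\alpha,\lambda)$ a *second-order point* if

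- $\nabla\mathcal L(z)\cdot(z'-z)\ge0$ for all $z'\in Z$, and
- the form $(\mathcal L\circ z_d)''(0)$ on $T_0(z)$ has at most $m$ negative eigenvalues.

**Lemma 1.** Let $(z_k,\alpha_k,\lambda_k,\epsilon_k)\to(z,\alpha,\lambda,0)$, and let $\mathcal L_k=\alpha_kf_0+\lambda_k\cdot g$. Suppose that
$$\max_{z'\in Z}\nabla\mathcal L_k(z_k)\cdot(z_k-z')\to0$$
and that $(\mathcal L_k\circ z_{k,d})''(0)\ge-o(1)|d|^2$ on $T_{\epsilon_k}(z_k)\cap\ker\nabla g(z_k)$. Then $(z,\alpha,\lambda)$ is a second-order point.

*Proof.* The first-order condition passes to the limit. Let $\mathcal A=\{s:|q_s|=\delta\}$. For large $k$ it contains all nearly active indices of $z_k$. Hence the spaces
$$T^k=\{d:\ d_s\perp q_{k,s}\text{ for }s\in\mathcal A\}$$
lie in $T_{\epsilon_k}(z_k)$, and they converge to $T_0(z)$.

For $s\in\mathcal A$, the gradient $\nabla_{q_s}\mathcal L(z)$ is a nonpositive multiple of $q_s$. Replacing a straight path with a circular one therefore cannot lower the limiting second derivative. Consequently
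$$
\limsup_k(\mathcal L_k\circ z_{k,d_k})''(0)\le(\mathcal L\circ z_d)''(0)\qquad\text{if }T^k\ni d_k\to d.\tag{2}
$$
A subsequence of the spaces $T^k\cap\ker\nabla g(z_k)$ converges to a subspace of $T_0(z)$ of codimension at most $m$. By (2), the limiting form is nonnegative on it. ∎

## III. The Proposed Algorithm

### A. Penalty Problem and Convex Subproblem

As in [1], the penalized objective is $J=f_0+\lambda\cdot g+\frac w2|g|^2$. Let $\tilde g$ be the linearization of $g$ at the reference point $\bar z$.

**Problem 3 (Convex subproblem).**
$$
\min_{z\in Z,\ \|z-\bar z\|_\infty\le r}\ L(z)=f_0(y)+\lambda\cdot\tilde g(z)+\tfrac w2|\tilde g(z)|^2 .
$$

For a solution $z$, write $\Delta J=J(\bar z)-J(z)$ and $\Delta L=J(\bar z)-L(z)$.

### B. `SCvx*` with a Curvature Test

**Algorithm 1.** Choose $\bar z\in Z$, $\lambda\in\mathbb R^m$, $w>0$, $\epsilon\in(0,\delta/2]$, $\beta>1$, and $\gamma\in(0,1)$. Repeatedly perform the first applicable step.

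1. *Convex step.* Suppose $\max_{z'\in Z}\nabla J(\bar z)\cdot(\bar z-z')>\epsilon$. Solve Problem 3 for $r=1,\frac12,\frac14,\dots$ until $\Delta J\ge\Delta L/2$, and accept the solution.
2. *Curvature step.* Suppose $(J\circ\bar z_d)''(0)<-\epsilon$ for a unit vector $d\in T_\epsilon(\bar z)$. Choose its sign so that $\nabla J(\bar z)\cdot d\le0$. Accept $\bar z_d(t)$ for the first $t=\epsilon,\epsilon/2,\dots$ that lowers $J$ by at least $\epsilon t^2/4$.
3. *Multiplier update.* Set $\lambda\leftarrow\lambda+wg(\bar z)$, $w\leftarrow\beta w$, and $\epsilon\leftarrow\gamma\epsilon$.

Let $z^{(k)},\lambda^{(k)},w^{(k)},\epsilon^{(k)}$ denote the values just before the $k$-th update.

The multiplier and weight updates are those of `SCvx*`, without safeguards. The attitude is propagated exactly, so every iterate obeys the slew limit. The updates are triggered by stationarity tests rather than by a small $\Delta J$, and the test in step 2 is a symmetric eigenvalue problem.

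**Lemma 2.** Only finitely many steps occur between consecutive multiplier updates.

*Proof.* Fix $\lambda,w,\epsilon$. In step 1, moving toward a maximizing $z'$ gives $\Delta L\ge c_1\epsilon r-c_2r^2$, while $|\Delta J-\Delta L|\le c_2r^2$. The constants are uniform on $Z$. A step is therefore accepted at a radius bounded away from zero. Since $\Delta L$ is nondecreasing in $r$, the decrease in $J$ is bounded away from zero.

In step 2, the path stays in $Z$ for $t\le\epsilon$, and $J$ changes by at most $-\epsilon t^2/2+c_3t^3$. The accepted decrease is again bounded away from zero. Finally, $J$ is bounded on $Z$. ∎

## IV. Convergence Analysis

Sections IV-A to IV-C show that the thrust follows the primer vector at every second-order point. Sections IV-D and IV-E derive the guarantees.

### A. Chains on the Sphere

At a second-order point, define the primer vector $p_s=-B_s^\top\lambda$ and the force $F_s=\sigma_sp_s$, and put $p_0=p_1$. The edge $(s,s+1)$ is *taut* if its angle equals $\delta$, and *slack* otherwise.

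Stationarity in $q$ gives multipliers $\mu_s\ge0$ for the constraints $n_s\cdot n_{s+1}\ge\cos\delta$. They vanish on slack edges. With $\mu_N=0$,
$$
F_s+\mu_{s-1}n_{s-1}+\mu_sn_{s+1}=k_sn_s,\qquad s=1,\dots,N,\tag{3}
$$
for some scalars $k_s$.

On a taut edge, let $b_s=n_s\times n_{s+1}/\sin\delta$, and let $\Pi_s$ be the rotation about $b_s$ that takes $n_s$ to $n_{s+1}$. Define the *tension* $\nu_s=\mu_s\delta\sin\delta$ and the *moment* $M_s=\nu_sb_s$, both zero on slack edges. Taking the cross product of (3) with $n_s$ gives
$$
M_s-M_{s-1}=\delta\,F_s\times n_s.\tag{4}
$$

Directions in $T_0(z)$ correspond to *admissible variations*. These are vectors $v_s\perp n_s$ with $v_0=0$ that preserve taut angles to first order. On each taut edge this means
$$
v_{s+1}=\Pi_sv_s+\delta\theta_sb_s\quad\text{for some }\theta_s\in\mathbb R.\tag{5}
$$

The path $z_d$ preserves taut angles. Hence $h^{-1}(\mathcal L\circ z_d)''(0)$ is the Hessian, on the product of spheres, of $-\sum F_s\cdot n_s-\sum\mu_sn_s\cdot n_{s+1}$. A taut edge contributes $\mu_s[\cos\delta\,(|v_s|^2+|v_{s+1}|^2)-2v_s\cdot v_{s+1}]$. By (5), the Hessian equals
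$$
Q(v)=\sum_s(F_s\cdot n_s)|v_s|^2+\sum_{\rm taut}\mu_s\Big[\delta^2\theta_s^2-(1-\cos\delta)\big((v_s\cdot b_s)^2+(v_{s+1}\cdot b_s)^2\big)\Big].\tag{6}
$$

We use the following terms.

- A *segment* is a block of consecutive nodes. It is *stable* if $Q\ge0$ on the admissible variations supported in it.
- A *run* is a maximal segment whose edges are all taut, possibly a single node. It is *free* if it does not contain node $0$.
- A segment with first primer vector $p_*\ne0$ is *$\eta$-quiet* if $\sum|p_{s+1}-p_s|\le\eta|p_*|$ over its edges. Its *axis* is $a=p_*/|p_*|$, and its *hemisphere* is $\{n:a\cdot n>0\}$.

**Lemma 3 (Maximum principle).** Let an $\eta$-quiet segment, with $\eta\le1/4$, lie in its hemisphere.

(a) If it is a free run, its total angular length is at most $4\eta$, and $\angle(n_s,p_s)\le2\eta$ at each node.

(b) If all its nodes are within angle $\phi<\pi/2$ of $a$, its total angular length is at most $4\eta+8\tan\phi$.

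*Proof.* For a unit vector $e\perp a$, put
$$\xi_s=\frac{e\cdot n_s}{a\cdot n_s},\qquad \bar\xi_s=\frac{e\cdot p_s}{a\cdot p_s}.$$
The total variation of $\bar\xi$ is at most $2\eta$. Multiplying (3) by $e-\xi_sa$, which is orthogonal to $n_s$, gives
$$
\mu_{s-1}(a\cdot n_{s-1})(\xi_s-\xi_{s-1})+\mu_s(a\cdot n_{s+1})(\xi_s-\xi_{s+1})+(a\cdot F_s)(\xi_s-\bar\xi_s)=0 .
$$
Thus $\xi_s\le\bar\xi_s$ at interior local maxima of $\xi$, and $\xi_s\ge\bar\xi_s$ at interior local minima. On a free run the same holds at the end nodes, because the adjacent multipliers vanish.

Split $\xi$ into monotone pieces. In case (a), its total variation is at most $2\eta$, and its range lies between the extremes of $\bar\xi$. In case (b), the first and last pieces each add at most $2\tan\phi$. Central projection from the tangent plane at $a$ to the sphere is 1-Lipschitz. The length bounds follow by summing over two orthogonal choices of $e$, and the angle bound follows by maximizing over $e$. ∎

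### B. Instability in the Continuum Limit

Consider a sequence of taut, $\eta_j$-quiet segments with $\eta_j,\delta_j\to0$ and a fixed throttle ratio. Rotate and rescale so that $p_*=a$ is a fixed unit vector and $\sigma_-=1$. Interpolate the nodes by great-circle arcs, use arc length $t$ as the parameter, and keep $M$ constant on each edge.

Suppose that the tension at $t=0$ stays bounded. By (4) and the Arzelà–Ascoli theorem, $n$ and $M$ converge locally uniformly along a subsequence to Lipschitz functions. The forces converge weak-$*$ to $\rho(t)a$, where $1\le\rho\le\sigma_+$. With $\nu=|M|$ and $c=a\cdot n$, the limit satisfies
$$
\dot M=\rho\,a\times n,\qquad \nu\dot n=M\times n,\qquad M\cdot n=0 .\tag{7}
$$
Differentiating the second equation gives
$$
(\nu\dot n)^{\cdot}=(\rho c-\nu)n-\rho a,\qquad(\nu\dot c)^{\cdot}=-\rho(1-c^2)-\nu c.\tag{8}
$$

The quantity $\ell=a\cdot M$ is constant. Where $\nu>0$, the curve has unit speed, and the vectors $b_s$ converge locally uniformly to $b=M/\nu=n\times\dot n$.

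A *test field* is a Lipschitz field $v$, compactly supported in the interior of $\{\nu>0\}$, with $v\cdot n=0$ and $\dot v\cdot\dot n=0$. Define
$$
Q_\infty(v)=\int\nu|\dot v|^2+(\rho c-\nu)|v|^2\,dt .
$$

**Lemma 4 (Transfer).** Take subsegments converging to a bounded interval that contains the support of a test field $v$ in its interior. On them there are variations $v^j$ that vanish at the first node, satisfy (5), depend linearly on $v$, and obey
$$v^j\to v\ \text{ uniformly},\qquad \delta_jQ(v^j)\to Q_\infty(v).$$
Here the sums in $Q$ are restricted to the subsegment.

In particular, if $Q_\infty$ is negative definite on a three-dimensional space of test fields, the segments are unstable for large $j$.

*Proof.* We have $\dot v=\theta b-(v\cdot\dot n)n$ with $\theta=\dot v\cdot b$. Define $v^j$ by (5), taking $\theta_s$ to be the mean of $\theta$ over the edge. These fields are uniformly bounded and Lipschitz, and
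$$
\Pi_sv_s-v_s=-\big(v_s\cdot(n_{s+1}-n_s)\big)n_s+O(\delta^2).
$$
Every uniform limit therefore solves the same linear initial value problem as $v$, and so equals $v$.

By (6), $\delta_jQ(v^j)$ tends to $\int\rho c|v|^2+\nu(\theta^2-(v\cdot b)^2)$. This equals $Q_\infty(v)$, because $|\dot v|^2-|v|^2=\theta^2-(v\cdot b)^2$.

For the last assertion, the value of $v^j$ at the last node lies in a plane. Some nonzero element of the three-dimensional space makes it vanish, and that variation extends by zero. ∎

The next lemma is the main step. It holds for an arbitrary measurable $\rho$, which is why the throttle needs no regularity.

**Lemma 5 (Unstable directions).** Let $U=\{\nu>0,\ c<0\}$.

(a) On any nondegenerate interval disjoint from $U$, either $c\ge0$ throughout, or $n\equiv-a$ and $\nu\equiv0$.

(b) If $\ell=0$, each component of $U$ has length at most $\pi$. If $\nu c$ vanishes at both its ends, it supports a test field with $Q_\infty<0$.

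(c) If $\ell\ne0$, the limit is defined on $\mathbb R$, and $\nu$ is bounded, then $Q_\infty$ is negative definite on a three-dimensional space of test fields.

*Proof.* (a) On the relatively open set where $c<0$ we have $M=0$, so (7) gives $n=-a$. The claim follows from the continuity of $c$.

(b) Where $\nu>0$, both $b$ and $\dot M$ are orthogonal to $a$ and $n$, and $\dot M=0$ when $n=\pm a$. Hence $\dot M$ is parallel to $b$, and $b$ is locally constant. The curve follows a great circle through $\pm a$ at unit speed, which gives the length bound.

Take $v=\chi c\,b$, with $\chi$ a Lipschitz cutoff supported in the component. Integration by parts with (8) yields
$$
Q_\infty(v)=\int\nu c^2\dot\chi^2+\rho c\chi^2 .
$$
The weight $\nu c^2$ is at most a constant times the distance to the ends. Let $\chi$ rise logarithmically from $0$ to $1$ as this distance goes from $\varepsilon^2$ to $\varepsilon$. The first term is then $O(1/|\log\varepsilon|)$, and the second tends to $\int\rho c<0$.

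(c) By reflection, assume $\ell>0$. Then $\nu\ge\ell$, and
$$
\zeta:=a\cdot b=\ell/\nu=\sqrt{1-c^2-\dot c^2}
$$
is bounded away from zero. From (8), $\ddot n=-n-(\rho\zeta/\nu)b$, so
$$
\ddot c+c=-\rho\zeta^2/\nu.\tag{9}
$$
The longitude of $n$ about $a$ advances at the rate $\Phi(c,\dot c)=\zeta/(1-c^2)$.

*Eliminating the longitude.* This step is Routh's classical reduction. Let $\psi$ be Lipschitz with compact support. Let $n_\varepsilon$ be the unit-speed curve with height $c+\varepsilon\psi$ and longitude rate $\Phi(c+\varepsilon\psi,\dot c+\varepsilon\dot\psi)$ that agrees with $n$ on the far left. Write $\Phi'[\psi]$ and $\Phi''[\psi]$ for the first two $\varepsilon$-derivatives of this rate at $\varepsilon=0$.

If $\int\Phi'[\psi]=0$, then $v=\partial_\varepsilon n_\varepsilon|_0$ is a test field with $a\cdot v=\psi$. The second derivative $W=\partial_\varepsilon^2n_\varepsilon|_0$ satisfies
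$$
n\cdot W=-|v|^2,\qquad\dot n\cdot\dot W=-|\dot v|^2,\qquad a\cdot W=0 .
$$
On the far right, $W=(\int\Phi''[\psi])\,a\times n$. Integration by parts with (8) therefore gives
$$
Q_\infty(v)=-\big[\nu\dot n\cdot W\big]_{\rm left}^{\rm right}=-\ell\int\Phi''[\psi].\tag{10}
$$

*Choosing the variation.* Regard $c$ and $\dot c$ as independent variables, and introduce the commuting operators
$$\mathcal D=c\,\partial_c+\dot c\,\partial_{\dot c},\qquad \mathcal R=\dot c\,\partial_c-c\,\partial_{\dot c}.$$
Direct differentiation gives $\mathcal R\Phi_{\dot c}=\Phi_c$ and $\Phi_{\dot c\dot c}=-\zeta^{-3}$. For $G=c\,\mathcal D\Phi_{\dot c}$, it follows that
$$
\mathcal RG=c^2\Phi_{cc}+2c\dot c\,\Phi_{c\dot c}+\dot c^2\Phi_{\dot c\dot c},\qquad G_{\dot c}=-c\,(3-2\zeta^2)\zeta^{-5}.
$$
Along the curve, $\dot G=\mathcal RG+G_{\dot c}(\ddot c+c)$.

Take $\psi=\chi\min(c,0)$. On $\{c<0\}$,
$$
\Phi''[\psi]=(\chi^2G)^{\cdot}-\chi^2G_{\dot c}(\ddot c+c)-\dot\chi^2c^2\zeta^{-3},
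$$
and $\Phi''[\psi]=0$ almost everywhere else. The first term integrates to zero because $G$ has the factor $c$. By (9),
$$
-\ell\int\Phi''[\psi]=\int_{\{c<0\}}\zeta^{-2}\Big(\nu c^2\dot\chi^2+(3-2\zeta^2)\rho c\chi^2\Big).\tag{11}
$$

*Counting negative directions.* The function $\nu\dot c$ is bounded, and $1-c^2\ge\zeta^2$ is bounded below. So (8) implies $\int\min(c,0)=-\infty$ on every half-line. Hence (11) is negative for a trapezoidal $\chi$ with unit ramps and a sufficiently long plateau, wherever it starts.

Choose four such cutoffs with disjoint supports. The form (11) is negative definite on their span. The single condition $\int\Phi'[\psi]=0$ leaves at least three dimensions, and (10) completes the proof. ∎

### C. Alignment with the Primer Vector

All constants in this subsection may depend on $\sigma_+/\sigma_-$.

**Lemma 6 (Long runs).** There are $K,\eta_1,\delta_1>0$ such that, for $\delta\le\delta_1$, a stable, taut, $\eta_1$-quiet segment has at most $K/\delta$ nodes.

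*Proof.* Otherwise there is a sequence of stable segments as in Section IV-B whose lengths tend to infinity on both sides of $t=0$.

Suppose that the tension at $t=0$ tends to infinity. Divide the forces and multipliers by it. The construction of the limit and Lemma 4 still apply, now with $\rho=0$, $\nu=1$, and constant $b$. Since $Q_\infty(\varphi b)=\int\dot\varphi^2-\varphi^2$, three disjoint long bumps contradict stability.

We may therefore pass to a limit on $\mathbb R$ with $\rho\ge1$. Its tension is bounded, since otherwise recentering a diagonal subsequence would give the preceding case.

Lemmas 4 and 5 now imply that $\ell=0$ and that $U$ has at most two components, each bounded. Apply Lemma 5(a) to a half-line disjoint from $U$. There are two cases.

*Case $c\ge0$.* Since $\nu\dot c$ is bounded, (8) gives $\int(1-c^2)<\infty$. As $c$ is Lipschitz, $c\to1$. For large $j$, a subsegment of length at least $1$ then stays within angle $0.01$ of $a$. This contradicts Lemma 3(b).

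*Case $n\equiv-a$, $\nu\equiv0$.* Identify the tangent planes by the rotations $\Pi_s$. Then (5) reads $v_{s+1}=v_s+\delta\theta_s\hat b_s$, with unit vectors $\hat b_s\in\mathbb R^2$.

Take three consecutive blocks of $\lceil1/\delta\rceil$ edges in the half-line. On each block, choose $\theta_s=\pm1$ to match the sign of one coordinate of $\hat b_s$. For one of the two coordinates, the resulting increment $d_i$ of $v$ has norm at least $1/2$.

Choose scalars with $\sum\alpha_id_i=0$ and $\max|\alpha_i|=1$, and multiply $\theta$ on block $i$ by $\alpha_i$. The resulting variation vanishes at both ends, changes by at most $\delta$ per edge, and reaches norm at least $1/4$. Thus $\delta\sum|v_s|^2$ is bounded below. In $\delta Q(v)$, the tension terms tend to zero, while $F_s\cdot n_s\le-1+o(1)$. This contradicts stability. ∎

**Lemma 7 (Short runs).** Given $K',\vartheta>0$, there are $\eta_2,\delta_2>0$ with the following property. Let $\delta\le\delta_2$, and consider an $\eta_2$-quiet run with at most $K'/\delta$ nodes. Suppose that it is free or satisfies $a\cdot n_0\ge\vartheta$. If
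$$
Q(v)\ge-\eta_2\,\sigma_-|p_*|\sum|v_s|^2
$$
for all admissible variations supported in the run, then the run lies in its hemisphere.

*Proof.* Take normalized counterexamples with $\eta_2,\delta\to0$.

They cannot converge uniformly to $-a$. For a run containing node $0$, this follows from the hypothesis. For a free run, a nonzero variation with $\theta_s=0$ would give
$$Q(v)\le\sum(F_s\cdot n_s)|v_s|^2\le-(1-o(1))\sum|v_s|^2 .$$

Suppose first that the lengths tend to zero, so that the nodes converge to one point $\bar n$. For free runs, (4) gives $\sum F_s\times n_s=0$. Dividing by $\sum\sigma_s$ yields $\bar n=\pm a$, hence $\bar n=a$. For the other runs, $a\cdot\bar n\ge\vartheta$. In both cases the runs eventually lie in their hemispheres, a contradiction.

Otherwise, pass to a limit on an interval of positive length. The moment vanishes at its right end, so $\ell=0$. At its left end, either $\nu=0$ or $c\ge\vartheta$. Any component of $U$ would give a negative test field by Lemma 5(b). Lemma 4 transfers this field to the whole run, with no condition at the free right end, contradicting the hypothesis. Thus $U$ is empty, and Lemma 5(a) gives $c\ge0$.

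By (8), $\nu\dot c$ is nonincreasing. It vanishes at the right end, so it is nonnegative. Almost everywhere on $\{\nu=0\}$, (7) gives $c=1$ and hence $\dot c=0$. Therefore $c$ is nondecreasing.

For runs containing node $0$, this gives $c\ge\vartheta$. For free runs, $\nu\dot c$ also vanishes at the left end, and (8) forces $c\equiv1$. Uniform convergence gives a contradiction in both cases. ∎

**Lemma 8 (Alignment).** There are $C$ and $\delta_0\in(0,1]$, depending only on $\sigma_+/\sigma_-$, such that for $\delta\le\delta_0$ every second-order point satisfies
$$
\sum_{s=1}^N\big(|p_s|-p_s\cdot n_s\big)\le\frac C\delta\Big((m+1)\max_s|p_s|+\sum_s|p_{s+1}-p_s|\Big).\tag{12}
$$

*Proof.* Take $K$ from Lemma 6, and apply Lemma 7 with $K'=K$ and $\vartheta=1$. Put $\eta=\frac12\min(\eta_1,\eta_2,\frac14)$ and $\delta_0=\min(\delta_1,\delta_2,1)$.

*Stable segments.* Starting at node $1$, extend a segment until it first becomes unstable. Discard its last node and the next node, and start again. The unstable segments found this way are separated by a node, so variations on different ones are $Q$-orthogonal. There are therefore at most $m$ of them. We obtain at most $m+1$ stable segments and $2m$ discarded nodes. The discarded nodes contribute at most $4m\max|p_s|$ to (12).

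*Quiet segments.* Split each stable segment greedily into maximal $\eta$-quiet segments, skipping nodes with $p_s=0$. Unless such a piece reaches the end of its stable segment, its edges and the following edge carry variation greater than $\eta|p_*|$. Hence
$$
\sum_{\rm pieces}|p_*|\le(m+1)\max|p_s|+\eta^{-1}\sum|p_{s+1}-p_s|.\tag{13}
$$

*One piece.* Every subsegment of a piece is stable and $2\eta$-quiet. By Lemma 6, each run meets the piece in at most $K/\delta$ nodes. At most two of these runs extend beyond the piece, and together they contribute at most $5K|p_*|/\delta$.

The remaining runs are free, and they lie in their hemispheres by Lemma 7. Let $\eta_i'$ be the variation of $p$ on the $i$-th such run, relative to its first value. Then $\sum\eta_i'\le2\eta$. By Lemma 3(a), each node of that run contributes at most $3\eta_i'^2|p_*|$. These runs together contribute at most $K|p_*|/\delta$.

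Each piece thus contributes at most $6K|p_*|/\delta$, and (13) gives (12). ∎

### D. Feasibility and Near-Optimality

Write $\operatorname{osc}f_0=\max_Yf_0-\min_Yf_0$.

**Theorem 1 (Global landscape).** Under Assumption 1, every second-order point satisfies
$$
\alpha f_0(y)+\lambda\cdot g(z)\le\alpha f_0(y')+\lambda\cdot g_{\rm rel}(y',u')+\kappa|\lambda|\tag{14}
$$
for all $y'\in Y$ and $|u_s'|\le\sigma_s'$. If Assumption 2 also holds, then:

(a) every local minimizer of $|g|$ on $Z$ is feasible;

(b) every feasible second-order point with $(\alpha,\lambda)\ne0$ has $\alpha>0$ and satisfies
$$
V(0)\le f_0(y)\le\max_{|e|\le\kappa}V(e)\le V(0)+\frac\kappa R\operatorname{osc}f_0;\tag{15}
$$

(c) every local solution of Problem 1 satisfies (15).

*Proof.* For fixed directions $n$, the function $\mathcal L$ is convex in $y$. So $y$ minimizes it over $Y$. Moreover,
$$
\lambda\cdot\big(g(y',n)-g_{\rm rel}(y',u')\big)=h\sum\big(p_s\cdot u_s'-\sigma_s'\,p_s\cdot n_s\big)\le h\sigma_+\sum\big(|p_s|-p_s\cdot n_s\big).
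$$
By Lemma 8 and $h/\delta=1/\omega$, this is at most $\kappa|\lambda|$. This proves (14).

If $\alpha=0$ and $\lambda\ne0$, Assumption 2 lets us choose $g_{\rm rel}=-R\lambda/|\lambda|$ in (14). Then
$$
\lambda\cdot g(z)\le-(R-\kappa)|\lambda|<0.\tag{16}
$$

(a) A local minimizer of $|g|^2/2$ is a second-order point with $\alpha=0$ and $\lambda=g(z)$. Indeed, the two second derivatives along $z_d$ differ by $|\nabla g\,d|^2$, a form of rank at most $m$. If $g(z)\neq0$, then (16) gives $|g(z)|^2<0$.

(b) Feasibility and (16) exclude $\alpha=0$. Apply (14) to a solution of Problem 2 with $e=-\kappa\lambda/|\lambda|$, or with $e=0$ if $\lambda=0$. This gives $f_0(y)\le V(e)$. The last inequality in (15) follows from the convexity of $V$.

(c) Let $z_*$ be a local solution. Minimize $f_0+\frac k2|g|^2+|z-z_*|^4$ over a small closed neighborhood of $z_*$ in $Z$. The minimizers $z_k$ tend to $z_*$, so the first two derivatives of the quartic term tend to zero. Normalize $(1,kg(z_k))$ to unit length and apply Lemma 1 along a subsequence. Then (b) applies. ∎

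**Theorem 2 (Global convergence with feasibility).** Let Assumptions 1 and 2 hold. For every choice of the inputs of Algorithm 1, the multipliers $\lambda^{(k)}$ are bounded and
$$|g(z^{(k)})|=O(\beta^{-k}).$$
Every limit point of $z^{(k)}$ is a feasible KKT point of Problem 1 and satisfies (15).

*Proof.* By Lemma 2, there are infinitely many updates. At $z^{(k)}$, the function $J$ has the same gradient as $f_0+\lambda^{(k+1)}\cdot g$. Their second derivatives along $z_d$ differ by $w^{(k)}|\nabla g\,d|^2$. Since steps 1 and 2 do not apply there, Lemma 1 shows that every limit point of
$$
\Big(z^{(k)},\ \frac{(1,\lambda^{(k+1)})}{1+|\lambda^{(k+1)}|}\Big)
$$
is a second-order point.

Suppose that the multipliers are unbounded. Choose indices with $|\lambda^{(k+1)}|\ge|\lambda^{(k)}|$ and $|\lambda^{(k+1)}|\to\infty$. At these indices,
$$
w^{(k)}\lambda^{(k+1)}\cdot g(z^{(k)})=\lambda^{(k+1)}\cdot\big(\lambda^{(k+1)}-\lambda^{(k)}\big)\ge0 .
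$$
A limit is a second-order point with $\alpha=0$, $|\lambda|=1$, and $\lambda\cdot g\ge0$. This contradicts (16).

The multipliers are therefore bounded, and $g(z^{(k)})=(\lambda^{(k+1)}-\lambda^{(k)})/w^{(k)}=O(\beta^{-k})$. Theorem 1(b) gives the remaining claims. ∎

**Remark 1 (Role of the relaxation).** The algorithm neither solves Problem 2 nor uses $C$, $\kappa$, or $R$. No constraint qualification is assumed for Problem 1, and even its feasibility is a conclusion.

### E. Exact Global Optimality

Let $\Psi(\lambda)=\min\{f_0(y)+\lambda\cdot g_{\rm rel}(y,u):y\in Y,\ |u_s|\le\sigma_s\}$ be the dual function of the relaxation.

**Assumption 3.** For some $\vartheta\in(0,1)$:

(i) The quantities $Nh$, $\sigma_+$, $1/\sigma_-$, $1/R$, $\operatorname{osc}f_0$, $\|B_s\|$, and $\|B_{s+1}-B_s\|/h$ are at most $1/\vartheta$.

(ii) Every throttle schedule in $Y$ is constant for $sh\le\vartheta$.

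(iii) Whenever $\Psi(\lambda)\ge V(0)-\vartheta$, the primer vector satisfies $|p_s|\ge\vartheta$, $n_0\cdot p_1\ge\vartheta|p_1|$, and
$$
h\sum_s\Big|\frac{p_s}{|p_s|}\times B_s^\top e\Big|^2\ge\vartheta|e|^2\qquad\text{for all }e\perp\lambda .
$$

For a double integrator with prescribed final state, the primer vector is affine in time. The first and third conditions in (iii) then hold, with some positive constant, when its two coefficient vectors are linearly independent. The initial slew need not be trivial, so the relaxation need not be exact.

**Theorem 3 (Exact optimality).** There are $\omega_*,\delta_*>0$, depending only on $\vartheta$ and $m$, with the following property. If Assumptions 1–3 hold, $\omega\ge\omega_*$, $\delta\le\delta_*$, and $\beta\gamma<1$, then every limit point of $z^{(k)}$ is a global minimizer of Problem 1.

*Proof.* Let $(z,\lambda)$ be a limit point of $(z^{(k)},\lambda^{(k+1)})$. Except in Step 2, implied constants depend only on $\vartheta$ and $m$.

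*Step 1: almost all nodes are aligned.* By (14), $|\lambda|\le\operatorname{osc}f_0/(R-\kappa)=O(1)$ and $\Psi(\lambda)\ge V(0)-O(1/\omega)$. So (iii) applies for large $\omega$. Also $|p_{s+1}-p_s|=O(\delta/\omega)$.

A quiet free run with $i$ edges that lies in its hemisphere satisfies $i\delta\le O(i\delta/\omega)$, by Lemma 3(a). Hence $i=0$ and $n_s=p_s/|p_s|$. Call such a node *aligned*. By (13), the proof of Lemma 8 produces $O(1)$ pieces. Consequently all but $O(1/\delta)$ nodes are aligned.

For an admissible variation, write $\nabla g\,v=h\sum\sigma_sB_sv_s$. Stationarity gives $\nabla g\,v\perp\lambda$. The nonaligned nodes contribute only $O(1/\omega)|e|^2$ to the sum in (iii). Therefore every $e\perp\lambda$ equals $\nabla g\,v'$ for some $v'$ supported on aligned nodes, with
$$
\sum|v_s'|^2=O(|e|^2/h).\tag{17}
$$

*Step 2: $Q\ge0$ on $\ker\nabla g$.* Let $d\in T_0(z)\cap\ker\nabla g(z)$. By the surjectivity just proved, there are $d_k\in T^k$ with $d_k\to d$ and $\nabla g(z^{(k)})d_k$ parallel to $\lambda$. Here $T^k$ is as in the proof of Lemma 1.

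The first-order test gives $\delta|\nabla_{q_s}J|+\nabla_{q_s}J\cdot q_s\le\epsilon^{(k)}$ at $z^{(k)}$ for each $s$. Hence $\nabla_{q_s}J=O(\epsilon^{(k)})$ for $s\notin\mathcal A$. For $s\in\mathcal A$, its component orthogonal to $q_s$ is $O(\sqrt{\epsilon^{(k)}})$. Thus
$$
\lambda^{(k+1)}\cdot\nabla g\,d_k=\nabla J\cdot d_k=O\big(\sqrt{\epsilon^{(k)}}\big).
$$
Since $\lambda\ne0$ and $\beta\gamma<1$, it follows that $w^{(k)}|\nabla g\,d_k|^2\to0$. The curvature test and (2) prove the claim.

*Step 3: only the initial slew remains.* Let $v$ be admissible and supported on a run of nonaligned nodes. Then $|\nabla g\,v|^2=O(h^2/\delta)\sum|v_s|^2$. Choose $v'$ as in (17) with $\nabla g(v+v')=0$. The edges at aligned nodes are slack, so
$$
0\le Q(v+v')=Q(v)+Q(v')\le Q(v)+O(1/\omega)\sum|v_s|^2 .
$$
The run has $O(1/\delta)$ nodes and is $O(1/\omega)$-quiet. Lemma 7 places it in its hemisphere.

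By Step 1, all free runs are therefore aligned nodes. The initial run $\{0,\dots,i\}$ lies in the hemisphere of $a=p_1/|p_1|$, and $ih=O(1/\omega)\le\vartheta$.

*Step 4: a global certificate.* Let $S$ be the $i\times i$ tridiagonal matrix with diagonal entries $k_s$ and off-diagonal entries $-\mu_s$. By (3), it maps the positive vector $(a\cdot n_s)_{s=1}^i$ to a positive vector. A symmetric matrix with nonpositive off-diagonal entries and this property is positive definite. Hence $n$ minimizes
$$
\tfrac12\sum_{s,s'=1}^iS_{ss'}\,x_s\cdot x_{s'}-\sum_{s=1}^iF_s\cdot x_s-\mu_0\,n_0\cdot x_1
$$
over $(\mathbb R^3)^i$, because (3) is its stationarity condition.

Evaluate this function at any directions $n'$ that obey the slew limit. Since $n_s'\cdot n_{s+1}'\ge\cos\delta$, with equality for $n$, we obtain
$$\sum_{s\le i}F_s\cdot n_s'\le\sum_{s\le i}F_s\cdot n_s.$$
This is trivial if $i=0$. By (ii) and the alignment of the later nodes, $n$ maximizes $\sum\sigma_s'p_s\cdot n_s'$ for every $y'\in Y$. Every feasible $(y',n')$ therefore satisfies, with $\alpha=1$,
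$$
f_0(y')=\mathcal L(y',n')\ge\mathcal L(y',n)\ge\mathcal L(y,n)=f_0(y).\qquad∎
$$

## V. Examples

### A. Example 1: Failure in the Plane

Restrict the directions to $n_s=(\cos\phi_s,\sin\phi_s,0)$, with $\phi_0=0$ and $q_s=\phi_{s+1}-\phi_s\in[-\delta,\delta]$. Take integers $P\ge3$ and $k\ge5$, and set
$$
\delta=2\pi/P,\qquad N=kP-1,\qquad h=1/N,\qquad t_s=sh .
$$
Then $\omega\ge2\pi(k-1)$. Let $\sigma_s=1$, $f_0=0$, and
$$
g=h\sum_{s=1}^Nt_s\cos\phi_s-\tfrac14 .
$$
The relaxation has margin $R=1/4$.

Consider the spinning trajectory $\phi_s=s\delta$. Define
$$
D_s=-\sum_{j=s}^N\sin(j\delta)=\frac{\cos(\delta/2)-\cos((s-\frac12)\delta)}{2\sin(\delta/2)} .
$$
Then $D_s\ge0$ and $D_N=\sin\delta>0$. Summation by parts gives
$$
\frac{\partial g}{\partial q_{s-1}}=h\Big(t_sD_s+h\sum_{j>s}D_j\Big)>0,\qquad\Big|g+\frac14\Big|\le\frac h{\sin(\delta/2)}\le\frac\pi\omega\le\frac18 .
$$

Every $q_s$ is at its upper bound, so this trajectory is a strict local maximizer of $g$, with $g\le-1/8$. It is an infeasible strict local minimizer of $J$ for all $w>0$ and $\lambda\le0$. It is also the unique solution of the convex subproblem formed there. Neither `SCvx*` nor Algorithm 1 leaves it when started there with $\lambda=0$. The planar problem is nevertheless feasible by continuity, since $\phi\equiv0$ gives $g>0$.

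The failure persists for arbitrarily large $\omega$ and arbitrarily fine meshes. In three dimensions, the same data give $\kappa\le3C/\omega$. Theorem 2 then guarantees feasibility from this same initial guess once $\omega>12C$ and $\delta\le\delta_0$.

### B. Example 2: Necessity of the Margin

Let $\sigma_s=1$, $n_0=-a$, $\delta\le1/2$, and $Nh\ge2/\omega$. For $0<R<1/\omega$, take
$$
g=h\sum_sa\cdot n_s-(Nh-R).
$$
The relaxation has margin $R$. However, $a\cdot n_s\le0$ whenever $s\delta\le\pi/2$, and there are at least $1/\delta$ such nodes. So $h\sum a\cdot n_s\le Nh-1/\omega$, and Problem 1 is infeasible. The order $1/\omega$ in Assumption 2 therefore cannot be improved.

## VI. Conclusions

For slew-limited thrust vectoring in three dimensions with linear translational dynamics, a margin of order $1/\omega$ in the convex relaxation rules out infeasible local minima and keeps every local solution close to the global optimum. With a curvature test, the multiplier bound needed by `SCvx*` becomes a theorem that holds for every initialization. Under Assumption 3 and for large $\omega$, the algorithm attains the global optimum exactly.

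The constants $C$ and $\delta_0$ come from compactness arguments, so the results do not yet give numerical thresholds for a specific vehicle. Torque-level dynamics, pointing cones, nonlinear drag, and non-convex obstacles are not covered, and the bound weakens as the number $m$ of checkpoint constraints grows.
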